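# Sharp Sample and View Thresholds for Sparse Multiview Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

*Abstract*— Sparse generalized canonical correlation analysis (GCCA) looks for a few informative features in each of several views, when outlying features far outnumber the samples. Its sample requirements have been known only up to constant factors, even for two views. In this work, we determine them exactly in a Gaussian model with any fixed number of views and components, unequal feature weights, and unknown within-view covariances. With $s$ informative features among $M$, each informative feature receives an explicit share $w$ of the total correlation. Up to a vanishing fraction of features, it can be selected from $L$ samples precisely when $Lw$ exceeds $\log(M/s)$. This also determines the best canonical correlations on new data. A self-weighted sparse sum-of-correlations (SUMCOR) criterion attains the limit. We then identify a threshold in the number of views. For whitened views with one canonical correlation $r$, a polynomial-time method recovers the latent variable with vanishing error once the number of views exceeds $M/(Lr^2)$. Below this number, polynomials of degree $o(s^2/L)$ cannot reliably detect that the views are dependent.

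*Index Terms*— Canonical correlation analysis, multiview CCA, SUMCOR, feature selection, phase transition, statistical-computational gap

## I. INTRODUCTION

GCCA extracts correlated low-dimensional representations from several views of the same entities [2]. When a view has more features than samples, it can reproduce any representation on the training set. Prior structure is then needed, and the usual choice is to assume that only a few features matter.

Kanatsoulis, Fu, Sidiropoulos and Hong [1] gave a scalable algorithm for SUMCOR GCCA with sparsity regularizers. Their experiments raise two questions that convergence analysis does not answer. First, sparsity suppressed large numbers of outlying features. How far can this go? Second, with $524{,}288$ features and $134{,}228$ sentences, training on more languages improved retrieval between two fixed languages. Going from 2 to 21 languages raised the German–Greek nearest-neighbor accuracy of the row-sparse method from 58% to 69%. How much is an additional view worth?

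An answer requires exact constants, because a fixed number of additional views changes the required sample size by a constant factor. It must also distinguish what the data determine from what can be computed efficiently.

**Contributions** Our results are as follows.

• **An Exact Sample Threshold for Each Feature.** We characterize the features that any method can select, and the canonical correlations that it can attain on new data. The answer is the maximizer of an explicit supermodular function. It does not depend on the within-view covariances, and it holds for every sparsity level with $s\to\infty$ and $s=o(M)$.

• **An Optimal Structured GCCA Criterion.** A self-weighted SUMCOR criterion with an explicit row-sparsity penalty attains the limit without knowing the covariances or the feature weights. For one component with equal weights, ordinary SUMCOR with a sparsity constraint is already optimal.

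• **A Threshold in the Number of Views.** For one component and whitened views, slightly more than $M/(Lr^2)$ views let a polynomial-time method recover the latent variable itself. When the feature weights decay fast enough, this method attains the statistical limit, including its constant. A matching low-degree lower bound holds with slightly fewer views.

## II. BACKGROUND

### A. The Sparse GCCA Model

There are $I$ views, $L$ samples and $K$ components. View $i$ has $M$ features. Their covariance $\Sigma_i$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$.

The informative features of view $i$ are indexed by a set $S_i$ of $s$ labels, and $S=\bigcup_iS_i$. Label $j$ has a weight $b_j\in\mathbb R^K$. For $J\subseteq S$, write $R_i(J)=\sum_{j\in J\cap S_i}b_jb_j^T$. We assume
$$\|b_j\|^2\le\kappa/s,\qquad \|R_i(S)\|\le\rho<1 .$$
Zero weights are allowed, so the views may have different sparsity levels.

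In each view, the labels are placed at distinct, uniformly random positions. We call the placement $\pi$ and identify labels with their positions. All other features are *outlying*. The matrix $B_i\in\mathbb R^{M\times K}$ has rows $b_j^T$ at the informative positions and zeros elsewhere, and $B_{i,J}$ keeps only the rows in $J$. A placement with $\|B_i^T\Sigma_iB_i\|>(1+\rho)/2$ is redrawn. Lemma 2 shows that this has vanishing probability.

The rows of the views $X_i\in\mathbb R^{L\times M}$ are independent copies of
$$x_i=\Sigma_iB_ig+e_i,\qquad g\sim\mathcal N(0,\mathbf I_K),\quad e_i\sim\mathcal N(0,\Sigma_i-\Sigma_iB_iB_i^T\Sigma_i),\tag{1}$$
where $g,e_1,\dots,e_I$ are independent. The cross-covariances are $\Sigma_iB_iB_k^T\Sigma_k$, as in the standard sparse CCA model [3].

Let $P_0$ be the law under which the views are independent with covariances $\Sigma_i$. In (1), the law of $g$ given $x_i$ depends only on $B_i^Tx_i$. Hence the likelihood ratio against $P_0$ depends only on these vectors. In particular, *given the informative columns $X_S$, the outlying columns have the same conditional law as under $P_0$.*

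We let
$$s\to\infty,\qquad \ell:=\log(M/s)\to\infty,\qquad L\asymp s\ell,\qquad \lambda_0:=\ell/L .$$
Thus $\lambda_0\asymp1/s$ and $s\log\ell=o(L)$. The numbers $K,\kappa,\rho$ are fixed, and so is $I$ except in Sections III-B and IV-C. Weights and covariances may vary arbitrarily with $s$. The letters $c,C$ denote positive constants.

Call $Q$ *normalized* for view $i$ if it has at most $K$ columns and $Q^T\Sigma_iQ=\mathbf I$. For such $Q$, put
$$R_i[Q]=B_i^T\Sigma_iQQ^T\Sigma_iB_i .$$
For other matrices, use a normalized basis of the range. The *test correlations* $c_{ik}[Q]$ are the ordered canonical correlations between $Q_i^Tx_i$ and $Q_k^Tx_k$ on a new sample. Their squares are the eigenvalues of $R_i[Q_i]R_k[Q_k]$. Define $c_{ik}(J)$ in the same way from $R_i(J)R_k(J)$. These eigenvalues are nondecreasing in each factor in the semidefinite order.

### B. Total Correlation and Feature Shares

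The total correlation of $Q_1^Tx_1,\dots,Q_I^Tx_I$ is the relative entropy of their joint law from the product of their marginals. By the determinant lemma, it equals $\mathcal T(R_1[Q_1],\dots,R_I[Q_I])$, where
$$\mathcal T(R)=-\frac12\sum_i\log\det(\mathbf I-R_i)-\frac12\log\det\Big(\mathbf I+\sum_iR_i(\mathbf I-R_i)^{-1}\Big).$$
This function is Lipschitz when the $\|R_i\|$ stay away from one. Define
$$T(J)=\mathcal T(R_1(J),\dots,R_I(J)),\qquad \Phi_\lambda(J)=T(J)-\lambda|J| .$$
Lemma 1 shows that $\Phi_\lambda$ has a largest maximizer $J(\lambda)$, which shrinks as $\lambda$ grows. The *share* of feature $j$ is
$$w_j=\max\{\lambda\ge0:\ j\in J(\lambda)\}.$$
The shares form Fujishige's lexicographically optimal base [4]. They sum to $T(S)$ and can be computed by submodular minimization.

### C. Challenges and Prior Art

For two views, Gao, Ma, Ren and Zhou [3] found the minimax rates of sparse CCA. Gao, Ma and Zhou [5] derived a computational barrier from the planted clique hypothesis. Laha and Mukherjee [6] gave statistical and low-degree limits for support recovery, and Gao and Ma [7] obtained error rates for several views. These results do not determine the leading constant.

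Sharp thresholds are known for dense components when the dimensions are proportional to $L$. They cover classical CCA [8], arbitrary methods on two whitened views [9], and stacked singular value decompositions [10]. The number $M/(Lr^2)$ is the analogue of the spectral threshold in [10]. We show that sparsity turns it into a jump to complete recovery of the latent variable.

The closest sharp sparse results concern other models. Following [11], Reeves, Xu and Zadik [12] proved an all-or-nothing transition for regression with binary coefficients. Related transitions hold for spiked matrices and tensors [13], [14], including an algorithmic jump in [14]. Staircase error curves appear in generalized linear models [15] and planted subgraphs [16]. We borrow from this literature the comparison of two posterior samples, and from [17] the splitting of a candidate support into correct and incorrect parts. Here no response is observed, and a feature is useful only together with features found in other views. The features are also correlated in an unknown way.

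## III. PROPOSED ALGORITHMS

### A. Self-Weighted Sparse SUMCOR

Let $\widehat C(Q)$ have blocks $Q_i^TX_i^TX_kQ_k/L$, and let $\|Q_i\|_{2,0}$ count nonzero rows. For $\lambda=(1+\varepsilon)\lambda_0$, consider
$$\begin{aligned}\max_{Q_i\in\mathbb R^{M\times K}}\quad&\widehat T(Q)-\lambda\sum_i\|Q_i\|_{2,0},\qquad \widehat T(Q)=-\tfrac12\log\det\widehat C(Q),\\ \text{s.t.}\quad&Q_i^TX_i^TX_iQ_i/L=\mathbf I_K,\qquad\|Q_i\|_{2,0}\le s .\end{aligned}\tag{2}$$
The fitting term is the generalized variance criterion of [2]. It satisfies
$$\widehat T(Q)=\max_{\Theta\succ0}\Big\{-\tfrac12\log\det\Theta-\tfrac12\operatorname{Tr}\big((\Theta^{-1}-\mathbf I)\widehat C(Q)\big)\Big\}.\tag{3}$$
For fixed $\Theta$, the expression in braces is a weighted SUMCOR objective. Thus (2) is a structured SUMCOR problem that chooses its own weights. We analyze its global solution and do not claim that it can be found efficiently.

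### B. A Polynomial-Time Method for Many Views

Suppose that $K=1$, $\Sigma_i=\mathbf I$ and $R_i(S)=r$ for all $i$, with $r\in(0,1)$ fixed. Every pair of views then has canonical correlation $r$. Put
$$I^\star=\frac{M}{Lr^2},$$
which tends to infinity.

---
**Algorithm 1** (input: at least $(1+\varepsilon)I^\star$ views, and $s,r,\varepsilon,n_0$)

1. From $\lceil(1+\varepsilon/2)I^\star\rceil$ views, compute a leading unit eigenvector $v$ of $\sum_iX_iX_i^T$.
2. From $\lfloor\varepsilon I^\star/4\rfloor$ other views, compute $u=(\mathbf I-vv^T)\sum_xh(v^Tx)x$. The sum runs over their columns, and $h(t)=t^3-3t$.
3. Set $\widehat G=\sqrt L\,\big(\sqrt q\,v+\sqrt{1-q}\,u/\|u\|\big)$, where $q=\varepsilon/(2+\varepsilon)$.
4. In each view, start with no features and repeat $n_0$ times: regress $\widehat G$ on the selected columns, call the residual $e$, and add every column $x$ with $(x^Te)^2>2(1+\varepsilon)\ell\|e\|^2$.
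---

Step 2 is a cubic fixed-point step of the kind used in independent component analysis [18]. Step 4 is successive decoding in the manner of [19].

## IV. THRESHOLD ANALYSIS

Naming one feature costs about $\ell$ nats, while a set $J$ of informative features supplies $LT(J)$ nats of evidence. We will show that this accounting is exact. Its key point is that outlying features can be integrated out of any candidate likelihood.

### A. Intermediate Results

**Lemma 1** *(i) $T$ is nondecreasing and supermodular. The function $\mathcal T$ is nondecreasing and convex along positive semidefinite directions. If $R_i'\preceq R_i$ for all $i$ and $\mathcal T(R')=\mathcal T(R)$, then $R_i'R_k'=R_iR_k$ for $i\ne k$.*

*(ii) If $\Phi_\lambda(J)\ge\max\Phi_\lambda-\eta$ and $t>0$, then $|J(\lambda+t)\setminus J|$ and $|J\setminus J(\lambda-t)|$ are at most $\eta/t$.*

*(iii) Adding a view decreases no share.*

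*Proof:* We have $T(J)=-\frac12\log\det C_J$. Here $C_J$ has unit diagonal, entries $b_j^Tb_m$ between different views, and zeros elsewhere. Adding a feature increases $T$ by $-\frac12\log$ of a conditional variance. This is nonnegative and grows with the conditioning set, which proves the claims about $T$. Consequently, a union of maximizers of $\Phi_\lambda$ is a maximizer.

Any positive semidefinite increment of $R$ can be realized by adding features, so $\mathcal T$ is nondecreasing. Splitting the increment into identical batches and applying supermodularity gives convexity. If $\mathcal T$ does not increase, the added features are uncorrelated with all others. This says that $(R_i-R_i')R_k=0$ for $i\ne k$. The range of $R_i'$ lies in that of $R_i$, so $R_iR_k=R_i'R_k=R_i'R_k'$.

For (ii), put $E=J(\lambda+t)$ and $H=J(\lambda-t)$. Supermodularity and maximality give
$$\Phi_\lambda(J\cup E)-\Phi_\lambda(J)\ge t|E\setminus J|,\qquad\Phi_\lambda(J\cap H)-\Phi_\lambda(J)\ge t|J\setminus H| .$$
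For (iii), let $J$ and $J'$ be the largest maximizers before and after the addition. Then $\Phi_\lambda(J\cup J')-\Phi_\lambda(J')\ge\Phi_\lambda(J)-\Phi_\lambda(J\cap J')\ge0$, so $J\subseteq J'$. ∎

Call two features of one view *neighbors* if their correlation exceeds $1/\ell$ in magnitude. Each feature is its own neighbor and has at most $\kappa^2\ell^2$ neighbors. Let $N$ be the set of neighbors of informative features. The next lemma says that one selected feature can stand in for essentially at most one informative feature. We omit the view index.

**Lemma 2** *With probability tending to one over the placement, the following hold uniformly.*

*(i) For every $J\subseteq S$, we have $B_J^T\Sigma B_J=R(J)+o(1)$. Moreover, every normalized $Q'$ supported on $J$ satisfies*
$$\|Q'^T\Sigma B_{S\setminus J}\|=o(1).\tag{4}$$

*(ii) Let $|U|\le s$, and let $Q$ be normalized and supported on $U$. There is a set $J$ with*
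$$U\cap S\subseteq J\subseteq S,\qquad |J|\le|U\cap N|+o(s),$$
*such that (4) holds for every normalized $Q'$ supported on $U\cup J$. In addition, the rows of $\Gamma=\Sigma_{SS}^{-1}\Sigma_{S,:}Q$ outside $J$ have total norm $o(1)$.*

Whenever (4) holds, orthogonal projection in the $\Sigma$ inner product gives
$$R(J)-R[Q']=W^T\Sigma W+o(1),\qquad W=B_J-Q'Q'^T\Sigma B_J .\tag{5}$$

**Lemma 3** *Consider sets of at most $2Is$ features from all views. At most $e^{f\ell+o(L)}$ of them have exactly $f$ features outside $N$. With probability tending to one:*

*(i) all their sample covariance matrices have eigenvalues in $[c,C]$;*

*(ii) for any prescribed sequence $\eta\to0$, those with $f\le\eta s$ have sample covariance within $o(1)$ of the population covariance in spectral norm.*

*Both statements remain true if the coordinates of $g$ are appended.*

Lemmas 2 and 3 are proved in Appendix A.

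For normalized $Q_i$, let $y_1,\dots,y_L$ be the rows of $[X_1Q_1,\dots,X_IQ_I]$. Under $P_0$ they are standard Gaussian. Writing $\varphi_\Theta$ for the $\mathcal N(0,\Theta)$ density, define
$$\Lambda(Q,\Theta)=\prod_{n=1}^L\frac{\varphi_\Theta(y_n)}{\varphi_{\mathbf I}(y_n)} .$$

**Lemma 4** *Let each $Q_i$ be normalized and supported on at most $s$ features, and let $J$ be the union of the sets given by Lemma 2(ii). With probability tending to one over $(\pi,X_S)$,*
$$\mathbb E[\Lambda(Q,\Theta)\mid\pi,X_S]\le e^{LT(J)+o(L)},$$
*uniformly in $Q$ and in $\Theta$ with eigenvalues in a fixed interval $[c,C]$.*

*Proof:* By Section II-A, the conditional expectation may be computed under $P_0$. It is a product over the samples. Put $\Sigma_0=\bigoplus_i(\Sigma_i)_{S_iS_i}$ and $\Gamma=\bigoplus_i\Gamma_i$. Under $P_0$, the covariance of $x_S$ with $y$ is $\Sigma_0\Gamma$. Each factor is therefore the density ratio of
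$$\mathcal N\big(0,\ \Sigma_0+\Sigma_0\Gamma(\Theta-\mathbf I)\Gamma^T\Sigma_0\big)\tag{6}$$
to $\mathcal N(0,\Sigma_0)$, evaluated at $x_S$. Since $\Sigma_0^{1/2}\Gamma$ is a contraction, the covariance in (6) has eigenvalues bounded above and away from zero.

Replace $\Gamma$ by $\Gamma_J$, which keeps only the rows in $J$. This changes (6) by a matrix of bounded rank and norm $o(1)$. As $\|X_S\|^2=O(L)$, the logarithm of the product changes by $o(L)$.

By the Woodbury identity, the new factor $\psi$ depends only on $\Gamma_J^Tx_S$, and $\log\psi$ is a constant plus a quadratic form of bounded rank and norm. Lemma 3(ii), applied to $S$, shows that the logarithm of the product is $L\,\mathbb E\log\psi+o(L)$, with the expectation taken under (1).

Since $\psi$ has mean one under $P_0$, Gibbs' inequality bounds $\mathbb E\log\psi$ by the total correlation of the vectors $\Gamma_{i,J}^Tx_{S_i}$. By (5) and monotonicity, this is at most $T(J)+o(1)$. ∎

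### B. The Sample Threshold

**Theorem 1** *Fix $\varepsilon\in(0,1)$, and define*
$$E=\{j:\ Lw_j\ge(1+2\varepsilon)\ell\},\qquad H=\{j:\ Lw_j\ge(1-\varepsilon)\ell\}.$$

*(a) Consider any method, even one that knows the covariances and the weights. If it lists $O(s)$ features, only $o_P(s)$ of them belong to $S\setminus H$. If it returns matrices $\widehat Q_i\in\mathbb R^{M\times K}$, sparse or not, then*
$$c_{ik}[\widehat Q]\le c_{ik}(H)+o_P(1)\qquad\text{for all }i\ne k .$$

*(b) Let $\widehat Q$ solve (2), and let $\widehat S$ be its set of nonzero rows. Then $|E\setminus\widehat S|+|\widehat S\setminus H|=o_P(s)$, and*
$$c_{ik}[\widehat Q]\ge c_{ik}(E)-o_P(1)\qquad\text{for all }i\ne k .$$

*The inequalities hold for each of the $K$ correlations.*

*Proof of (a):* Note that $H=J((1-\varepsilon)\lambda_0)$. Reveal to the method the positions $\pi_H$ of these labels.

The likelihood ratio of a placement $\pi'$ has the form $\Lambda_{\pi'}=\Lambda(Q,\Theta)$. Here $Q_i$ is a normalized basis for the range of the corresponding $B_i'$, and the eigenvalues of $\Theta$ lie in $[(1-\rho)/2,I]$. The posterior is the prior given $\pi_H$, multiplied by $\Lambda_{\pi'}/Z$, where $Z$ is the likelihood ratio of the data given $\pi_H$.

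*Step 1: a lower bound on $Z$.* Let $\Lambda_H$ be the likelihood ratio of model (1) with $B_i$ replaced by $B_{i,H}$. It depends only on the data and $\pi_H$. By Lemma 2(i), with probability tending to one this model is well defined and has total correlation $T(H)+o(1)$. By (4), its normalized sufficient statistic has the same covariance under both models, up to $o(1)$. Hence $\log\Lambda_H=LT(H)+o_P(L)$.

Also $\mathbb E[\Lambda_H/Z\mid\pi_H]=1$. Markov's inequality now gives
$$\log Z\ge LT(H)-o_P(L).\tag{7}$$

*Step 2: placements that come near hidden features.* Let $n(\pi')$ count the labels outside $H$ that $\pi'$ places in $N$. With probability tending to one, redrawing at most doubles the conditional prior. The prior probability that $n(\pi')=n$ is then at most
$$2\cdot2^{Is}\Big(\frac{\kappa^2s\ell^2}{M-s}\Big)^n\le e^{-n\ell+o(L)} .$$
For such a placement, Lemma 2(ii) supplies a set $J$ with $|J|\le|H|+n+o(s)$. Maximality of $H$ gives
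$$LT(J)\le LT(H)+(1-\varepsilon)n\ell+o(L).$$
Fix $\eta>0$. By Lemma 4, the placements with $n\ge\eta s$ contribute to $Z$ an amount whose conditional expectation is at most
$$\exp\{LT(H)-\varepsilon\eta s\ell+o(L)\}.$$
Since $s\ell\asymp L$, Markov's inequality and (7) show that their posterior probability tends to zero.

*Step 3: consequences.* Let $\pi'$ be a posterior draw. Given the observations, $\pi$ and $\pi'$ are independent and identically distributed. Let $V$ and $V'$ be the positions that they assign to the labels outside $H$. Step 2 gives $\mathbb E|V\cap V'|=o(s)$.

If $p_m$ is the posterior probability that feature $m$ lies in $V$, then $\mathbb E\sum_mp_m^2=o(s)$. By Cauchy–Schwarz, a list of $O(s)$ features contains $o(s)$ members of $V$ in expectation.

Next, let $\beta$ be a column of $B_{i,S\setminus H}$, and let $\beta'$ be its counterpart under $\pi'$. For any unit vector $z$ computed from the observations,
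$$\mathbb E(z^T\beta)^2\le\mathbb E\big\|\mathbb E[\beta\beta^T\mid X,\pi_H]\big\|_F\le\big(\mathbb E(\beta^T\beta')^2\big)^{1/2}=o(1),$$
because $|\beta^T\beta'|\le\kappa|V\cap V'|/s$. Apply this to the columns of $\Sigma_i\widehat Q_i$, after normalizing $\widehat Q_i$. We obtain (4) with $J=H$. By (5), $R_i[\widehat Q_i]\preceq R_i(H)+o_P(1)\mathbf I$, which proves (a). ∎

*Proof of (b):* All estimates below hold with probability tending to one.

*Step 1: a uniform bound on overfitting.* For each support, take a $(1/\ell)$-net of the normalized $Q$ and of the $\Theta$ with eigenvalues in $[c,C]$. It has $e^{O(s\log\ell)}=e^{o(L)}$ points. By the count in Lemma 3, Lemma 4 and a union bound, every net point satisfies
$$\log\Lambda(Q,\Theta)\le LT(J)+f\ell+o(L),$$
where $f$ is the number of features of its support outside $N$.

By Lemma 3(i), $L^{-1}\log\Lambda$ is Lipschitz on each support, so the bound extends to all $(Q,\Theta)$. We use the set $J$ of the nearest net point.

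Given a feasible point of (2), normalize it and take $\Theta$ to be the sample covariance of $y$. Then $L^{-1}\log\Lambda$ is the relative entropy of $\mathcal N(0,\Theta)$ from $\mathcal N(0,\mathbf I)$. This equals $\widehat T$ plus the relative entropies of the marginals. Thus every feasible $\widehat Q$, with support $\widehat S$, satisfies
$$\widehat T(\widehat Q)\le T(J)+\lambda_0f+o(1),\qquad|J|\le|\widehat S|-f+o(s).\tag{8}$$

*Step 2: comparison with a good feasible point.* Take $Q_i$ whose range contains that of $B_{i,J(\lambda)}$, adding at most $K$ informative rows if needed. By (5) and Lemma 3(ii), its objective value is at least $\max\Phi_\lambda-o(1)$. For the optimal $\widehat Q$, (8) therefore yields
$$\max\Phi_\lambda-o(1)\le\widehat T(\widehat Q)-\lambda|\widehat S|\le\Phi_\lambda(J)-\varepsilon\lambda_0f-\lambda\big(|\widehat S|-f-|J|\big)+o(1).$$
It follows that
$$f=o(s),\quad|\widehat S|=|J|+o(s),\quad\widehat T(\widehat Q)=T(J)+o(1),\quad\Phi_\lambda(J)=\max\Phi_\lambda-o(1).$$
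Lemma 1(ii) gives $|E\setminus J|+|J\setminus H|=o(s)$.

*Step 3: the features in $J$ are themselves selected.* Since $f=o(s)$, Lemma 3(ii) gives $\mathcal T(R[\widehat Q])=T(J)+o(1)$. In (5), the matrix $W$ has row $b_j^T$ for each $j\in J\setminus\widehat S$ in the view. Hence
$$R_i[\widehat Q_i]\preceq R_i(J)-\kappa^{-1}R_i(J\setminus\widehat S)+o(1)\mathbf I .$$
Monotonicity and convexity now imply
$$T(J)-o(1)\le(1-\kappa^{-1})T(J)+\kappa^{-1}T(J\cap\widehat S),$$
so $T(J\cap\widehat S)=T(J)-o(1)$. As $J$ nearly maximizes $\Phi_\lambda$, this forces $|J\setminus\widehat S|=o(s)$. The claim about $\widehat S$ follows.

Finally, every subsequential limit $(R',R)$ of $(R[\widehat Q],R(J))$ has $R_i'\preceq R_i$ and $\mathcal T(R')=\mathcal T(R)$. By Lemma 1(i),
$$c_{ik}[\widehat Q]=c_{ik}(J)+o(1)\ge c_{ik}(E)-o(1).\qquad∎$$

**Remark 1** Part (a) also holds when $g$ is observed, with $T$ replaced by
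$$T^\infty(J)=-\tfrac12\sum_i\log\det(\mathbf I-R_i(J)).$$
To see this, treat $g$ as one more view, independent of the rest under $P_0$, and always include it in $x_S$ and $y$. The total correlation becomes $T^\infty$, and the proofs of Lemma 4 and part (a) are unchanged. Given $g$, the other views say nothing about view $i$. The shares $w_j^\infty$ of $T^\infty$ therefore bound what can be done with *any* number of views.

**Corollary 1** *Let $K=1$ and $b_j^2=r/s$ for all $j$, and put*
$$L^\star=\frac{2Is\log(M/s)}{-\log(1+(I-1)r)-(I-1)\log(1-r)} .\tag{9}$$
*If $L\le(1-\varepsilon)L^\star$, the test correlations of every method tend to zero in probability. If $L\ge(1+\varepsilon)L^\star$, a global solution of ordinary SUMCOR under the constraints of (2) selects all but $o_P(s)$ informative features, and its test correlations tend to $r$.*

*Proof:* The symmetries of $T$ act transitively on $S$, so $J(\lambda)$ is either empty or all of $S$. Every share is thus $w=T(S)/(Is)=\ell/L^\star$. The first claim follows from Theorem 1(a), applied with $\varepsilon/2$.

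For $\Theta=(1-r)\mathbf I+r\mathbf 1\mathbf 1^T$, the expression in (3) is an increasing affine function of the sum of correlations. At the true components it tends to $T(S)$. Hence the SUMCOR solution has $\widehat T\ge T(S)-o(1)$. By (8),
$$w|S\setminus J|\le T(S)-T(J)\le\lambda_0f+o(1)\le\lambda_0|S\setminus J|+o(1).$$
Since $w\ge(1+\varepsilon)\lambda_0$, both $|S\setminus J|$ and $f$ are $o(s)$. Step 3 above gives the test correlations and $T(J\cap\widehat S)=T(S)-o(1)$. The latter implies $w|S\setminus\widehat S|=o(1)$. ∎

### C. The View Threshold

Return to the setting of Section III-B. Let $G\in\mathbb R^L$ collect the latent variables. In a given view, order the weights so that $b_1^2\ge\dots\ge b_s^2$, and put
$$d_j=-\frac12\log\Big(1-\frac{b_j^2}{1-\sum_{m<j}b_m^2}\Big).$$

**Theorem 2** *Fix $\varepsilon\in(0,1)$.*

*(a) Let $I\le(1-\varepsilon)I^\star$, and give the weights independent random signs. Every polynomial $F$ of the data with degree $D=o(s^2/L)$ satisfies*
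$$(\mathbb EF)^2\le C\,\mathbb E_{P_0}F^2 .$$
*This part holds for all $L\ge s$.*

*(b) Let $I\ge(1+\varepsilon)I^\star$. Algorithm 1, with a sufficiently large constant $n_0$, satisfies*
$$\min_\pm\|\widehat G\pm G\|=o_P(\sqrt L).$$
*In any given view, it selects $o_P(s)$ outlying features, and all but $o_P(s)$ of the features $j$ with $L\min_{m\le j}d_m\ge(1+2\varepsilon)\ell$.*

The proof is in Appendix B.

Part (a) rules out polynomials whose means under the two laws differ by an unbounded number of standard deviations. This is the usual low-degree evidence of hardness [20], and it is not a proof against all algorithms. It bears on estimation because a method with nonvanishing test correlation could detect dependence using $\sqrt L$ further samples.

Among sets of a given size, $T^\infty$ is maximized by the largest weights, and its successive increments are the $d_j$. If these are nonincreasing, then $w_j^\infty=d_j$. This happens, for example, when $b_j^2\propto(1-r)^{j/s}$. By Remark 1, Algorithm 1 then attains the statistical limit, including the constant.

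## V. NUMERICAL ILLUSTRATION

Table I evaluates (9). Its last column is the requirement $2/r$ of Algorithm 1 for equal weights.

TABLE I: Required sample size in units of $s\log(M/s)$.

| $r$ | $I=2$ | $I=3$ | $I=6$ | $I=21$ | $g$ observed | Algorithm 1, $I>I^\star$ |
|---|---|---|---|---|---|---|
| 0.2 | 97.99 | 54.64 | 28.40 | 14.72 | 8.96 | 10.00 |
| 0.5 | 13.90 | 8.66 | 5.42 | 3.66 | 2.89 | 4.00 |
| 0.8 | 3.92 | 2.65 | 1.86 | 1.43 | 1.24 | 2.50 |

At $r=0.2$, going from 2 to 21 views saves a factor of more than six in aligned samples. As $I\to\infty$, formula (9) tends to the supervised threshold $2s\log(M/s)/\log(1/(1-r))$, which agrees with the formula of [12].

## VI. CONCLUSION

In this work, the sample requirement of sparse GCCA was determined feature by feature, and a self-weighted sparse SUMCOR criterion was shown to attain it. Additional views help in two different ways. Statistically, the first few already give large savings. Computationally, the results point to an abrupt change at $M/(Lr^2)$ views, beyond which the views can replace observations of the latent variable.

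The analysis assumes Gaussian data, with informative features placed at random relative to the covariances. The view threshold was established for one component and whitened views, and its lower bound concerns low-degree polynomials.

## APPENDIX A
## PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2:* We work before redrawing. Part (i) then shows that redrawing has vanishing probability.

Let $A$ be $\Sigma$ with the entries between neighbors set to zero. The removed entries have absolute row sums at most $\kappa^2\ell$, so $\|A\|\le C\ell$. We first show that
$$\zeta:=\sup\big\{\|(Aq)_S\|_1/\sqrt s:\ \|q\|\le1,\ \|q\|_0\le2s\big\}=o_P(1).\tag{10}$$

By Hoeffding's convex comparison [21], $\mathbb E\zeta$ can only increase if $S$ is replaced by independent uniform indices $m_1,\dots,m_s$. Put $z=\sum_j\sigma_jA_{:,m_j}$, with independent random signs $\sigma_j$. Symmetrization and contraction [22], followed by Hölder's inequality, give
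$$\mathbb E\zeta\le\sqrt{s/M}\,\|A\|+Cs^{-1/2}\,\mathbb E\sup_qq^Tz\le o(1)+Cs^{-1/4}\,\mathbb E\|z\|_4 .$$
The entries of $A$ are at most $1/\ell$ in magnitude, and its rows have norm at most $\kappa$. Hence
$$\mathbb E\|z\|_4^4\le s\big(\kappa^2/\ell^2+3\kappa^4s/M\big)=o(s).$$
This proves (10). Choose a deterministic $\eta\to0$ such that $\zeta\le\eta$ with probability tending to one.

Call $j\in S$ *crowded* if it shares a neighbor with another member of $S$. The expected number of crowded features is at most $s^2\kappa^4\ell^4/(M-1)=o(s)$. Their rows in $B$ thus have total norm $o_P(1)$.

If $q$ is a bounded vector supported on $S$ and $j\in S$ is not crowded, then $(\Sigma q)_j=q_j+(Aq)_j$. By (10), $\sum_{j\in S}|(Aq)_j|\,\|b_j\|=O(\eta)$. Both assertions of (i) follow.

For (ii), let $J_0$ consist of the crowded features and the members of $S$ with a neighbor in $U$. Uncrowded features have disjoint neighborhoods, so $|J_0|\le|U\cap N|+o(s)$. Extend $\Gamma$ by zero outside $S$. On the rows in $S$ we have $\Gamma=\Sigma Q-(\Sigma-\mathbf I)\Gamma$, so
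$$\Gamma_{j,:}=\big(A(Q-\Gamma)\big)_{j,:}\qquad(j\in S\setminus J_0).$$
The matrix $Q-\Gamma$ is bounded and has at most $2s$ nonzero rows. Each column of $\Gamma$ therefore has $\ell_1$ norm $O(\eta\sqrt s)$ outside $J_0$.

Form $J$ by adding to $J_0$ the positions of the $\lceil\eta s\rceil$ largest remaining entries of each column. What remains has squared norm $O(\eta)$. Finally, if $Q'$ is supported on $U\cup J$, then $\Sigma Q'$ and $AQ'$ agree on the rows in $S\setminus J$. Thus (10) gives (4). ∎

*Proof of Lemma 3:* Since $|N|=O(s\ell^2)$, the features inside $N$ can be chosen in $e^{O(s\log\ell)}$ ways. The others can be chosen in at most $\binom{IM}{f}\le e^{f\ell+O(s)}$ ways.

The joint covariance of $(g,x_1,\dots,x_I)$ has eigenvalues bounded above and away from zero. For $n\le L$, the singular values of an $L\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt L$, except with probability $2e^{-t^2/2}$ [23]. Here $n=o(L)$. A union bound over $e^{o(L)}$ sets proves (ii), and one over $e^{O(L)}$ sets proves the upper bound in (i).

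For the lower bound, a fixed unit vector $q$ has $\|Xq\|^2\le\delta L$ with probability at most $(C\delta)^{L/2}$. A $c\sqrt\delta$-net of the relevant sparse unit vectors has at most $e^{O(L)}(C/\sqrt\delta)^{O(s)}$ points. Take a small constant $\delta$, apply a union bound, and use the upper bound to pass from the net to all vectors. ∎

## APPENDIX B
## PROOF OF THEOREM 2

*Part (a).* We follow the low-degree calculation for spiked covariances in [24]. The best constant in the claim is the squared $L^2(P_0)$ norm of the part of the likelihood ratio with Hermite degree at most $D$.

Take two independent draws of the placements and signs. Put $t_i=B_i^TB_i'$, $t=\sum_it_i$, $\Delta=\operatorname{diag}(t_i)$ and $O=\mathbf 1\mathbf 1^T-\mathbf I$. For small $E_1,E_2$, the likelihood ratios of covariances $\mathbf I+E_1$ and $\mathbf I+E_2$ have inner product $\det(\mathbf I-E_1E_2)^{-L/2}$. Their Hermite coefficients of degree $2d$ are homogeneous polynomials of degree $d$ in $E_1$ and $E_2$, respectively, and the odd ones vanish. The required squared norm is therefore the expectation of the terms of degree at most $D$ in the formal series
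$$\det\big(\mathbf I-(O\Delta)^2\big)^{-L/2}=\exp\Big\{\frac L2\sum_{k\ge1}\frac{\operatorname{Tr}(O\Delta)^{2k}}{k}\Big\}.$$

The $t_i$ are independent and symmetric, so all their mixed moments are nonnegative. Replacing $O$ by $\mathbf 1\mathbf 1^T$ can only increase each coefficient, and it turns the series into $(1-t^2)^{-L/2}$. The squared norm is thus at most
$$\sum_{d\le D/2}\frac{((L+D)/2)^d}{d!}\,\mathbb Et^{2d}.\tag{11}$$

In one view, any $k$ specified pairs of labels from the two draws coincide with probability at most $(M-s)^{-k}$. Averaging over the signs and expanding the product gives, for $a=o(s)$,
$$\mathbb Ee^{at}\le\exp\Big\{\sum_i\sum_{j,m\in S_i}\frac{\cosh(ab_jb_m)-1}{M-s}\Big\}\le e^{\nu a^2/2},\qquad\nu=\frac{1-\varepsilon/2}{L}.$$
Take $a^2=2d/\nu$, which is $o(s^2)$. Then $\mathbb Et^{2d}\le(2d)!\,(e\nu/(2d))^d$. Since $(2d)!/d!\le\sqrt2\,(4d/e)^d$, term $d$ of (11) is at most $\sqrt2\,(\nu(L+D))^d$. As $D=o(L)$, the sum is bounded.

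*Part (b), the spectral step.* Let $I_1$ be the number of views in Step 1, and put $n=I_1(M-1)$. Diagonalizing their joint covariance gives
$$\sum_iX_iX_i^T=(1+(I_1-1)r)\,z_1z_1^T+(1-r)\sum_{k=2}^{I_1}z_kz_k^T+ZZ^T .$$
The vectors $z_k$ and the $L\times n$ matrix $Z$ are independent standard Gaussian, and $\|z_1-G\|=o_P(\sqrt L)$.

Divide by $\sqrt{nL}$. The middle term is then within $o_P(1)$ of a multiple of the identity. The first term has rank one, with eigenvalue tending to $\theta=\sqrt{1+\varepsilon/2}$. The matrix $(ZZ^T-n\mathbf I)/\sqrt{nL}$ is orthogonally invariant. Its spectrum tends to the semicircle law [25], and its extreme eigenvalues tend to $\pm2$ by [23].

For an independent rank-one perturbation of strength $\theta>1$ of such a matrix, the leading eigenvector has squared overlap tending to $1-\theta^{-2}$ [26]. Hence $\gamma=v^TG$ satisfies $\gamma^2/L\to q$. Changing the sign of $v$ changes that of $\widehat G$, so we may take $\gamma>0$.

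*The cubic step.* Let $I_2\asymp M/L$ be the number of views in Step 2. Condition on $G$, $v$ and the placements, and set $b_m=0$ for outlying features. The score $\tau_m=v^Tx_m$ of column $m$ has law $\mathcal N(\gamma b_m,1-b_m^2)$. The noise orthogonal to $v$ is independent of all the scores. Therefore
$$u=(\mathbf I-vv^T)(\alpha G+\sigma\xi),\qquad\alpha=\sum_mb_mh(\tau_m),\qquad\sigma^2\le\sum_mh(\tau_m)^2,$$
where $\xi$ is standard Gaussian.

We have $\mathbb Eh(\tau_m)=(\gamma^3-3\gamma)b_m^3$, and $\sum_mb_m^4\ge r^2/s$ in each view. Each view's contribution to $\alpha$ thus has mean at least $cL^{3/2}/s$. By Cauchy–Schwarz, its second moment is at most $CL^3/s^2$. The views are conditionally independent, so $\alpha\ge cI_2L^{3/2}/s$ with probability tending to one.

Also $\mathbb E\sigma^2\le CI_2(M+s\ell^3)=O(I_2M)$. Hence $\sigma/\alpha=O_P(s/L)\to0$, and $u/\|u\|$ is within $o_P(1)$ of the unit vector along $G-\gamma v$. This proves $\|\widehat G-G\|=o_P(\sqrt L)$.

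*The selection step.* Fix a view, and apply Lemma 3 to it with $N=S$. Suppose that the current selection consists of $J\subseteq S$ and $o(s)$ outlying features. By Lemma 3(ii), uniformly in the selection,
$$e=e_J+o(\sqrt L),\qquad e_J:=G-XB_J,\qquad\|e\|^2=L\big(1-R(J)+o(1)\big).$$
The same lemma shows that $X_S^Te/L$ is within $o(1)$ of $B_{S\setminus J}$ in Euclidean norm. Thus all but $o(s)$ features $j\in S\setminus J$ have
$$\frac{(x_j^Te)^2}{\|e\|^2}=\frac{Lb_j^2}{1-R(J)}+o(\ell).\tag{12}$$

For fixed $J$, the outlying scores $x^Te_J/\|e_J\|$ are independent standard Gaussian. For fixed $\eta>0$, the probability that $\eta s$ of them exceed $\sqrt{(2+\varepsilon)\ell}$ in magnitude is at most $(Ce^{-\varepsilon\ell/2}/\eta)^{\eta s}$. This permits a union bound over the $2^s$ choices of $J$. By Lemma 3(i), replacing $e_J$ with $e$ changes any $\eta s$ scores by a total squared amount $o(L)=o(s\ell)$. So the round adds only $o_P(s)$ outlying features.

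Let $j^\star$ be the last index with $L\min_{m\le j^\star}d_m\ge(1+2\varepsilon)\ell$. Suppose that $J$ contains all but $o(s)$ of the first $k$ features. For $j\le\min(j^\star,k+\delta s)$, the right side of (12) is at least $2Ld_j(1-C\delta)-o(\ell)$. For a small constant $\delta$, this exceeds the selection threshold. Each round therefore advances $k$ by $\lfloor\delta s\rfloor$ until it reaches $j^\star$, and $n_0=\lceil2/\delta\rceil$ rounds suffice. ∎
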